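# Information algebras of imprecise probabilities: a short proof by blockwise infima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casanova, Kohlas and Zaffalon proved that the coherent sets of gambles on a product space, with a null element adjoined, form an information algebra, and that the same holds for coherent lower previsions. We give a shorter proof in the same generality: any set of variables and any non-empty domains, assuming the axiom of choice. Apart from the non-negative gambles, extraction is a preimage under the map that takes the infimum of a gamble over the discarded variables. The laws for composing and intersecting extractions can be read off this description, and the combination axiom takes one chain of equalities. We also obtain the labeled algebras, atomisticity and the embedding into set algebras, treating the two models together.

## 1 Introduction and Overview

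Casanova, Kohlas & Zaffalon (2021), cited below as CKZ, placed desirability within the theory of information algebras (Kohlas, 2003), following a remark of Miranda & Zaffalon (2020). Their main result, Theorem 1 of CKZ, says that the coherent sets of gambles on a product space, together with the set of all gambles, form a domain-free information algebra. From it they derive an algebra of coherent lower previsions, labeled versions of both algebras, and representations by sets of atoms. The extension to general possibility spaces by Kohlas, Casanova & Zaffalon (2021a) refers back to the same proof for the quantifier axioms, and we know of no simpler one.

That proof describes an extracted set by its generators. To show that a gamble belongs to such a set, one chooses a generator below it and modifies the generator until it depends on the right variables. We replace this search by a membership test. Let $f_S$ be the infimum of a gamble $f$ over the variables outside $S$. The information about $S$ extracted from $D$ is then

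$$\epsilon_S(D)=\mathcal L^+\cup\{f: f_S\in D\}.$$

Extractions therefore commute because infima do, and they preserve intersections because preimages do. For the combination axiom we intersect a cone with a linear subspace. The cone is allowed to contain the zero gamble, so one computation covers both consistent and inconsistent information.

Section 3 proves Theorems 1 and 2 of CKZ in this way, from the definitions in Section 2 alone. It needs no expansions into positive linear combinations, no choice or modification of generators, no lemma on intersections of spaces of measurable gambles, and no separate criterion for inconsistency.

The same description shortens the other results announced in the abstract of CKZ. Section 4 obtains the algebra of lower previsions without their theorem comparing the two kinds of natural extension. Section 5 replaces their two computations of labeled isomorphisms by one argument about order. Section 6 deduces the commutation of saturation operators from the embedding into sets of atoms, instead of proving it beforehand. We do not revisit their embedding of events into coherent sets or their application to the marginal problem.

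Several ingredients are known.

- Viewing infima over variables as quantifiers goes back to algebraic logic (Halmos, 1962).
- The set computed in Lemma 1 is the cylindrical extension, studied on finite spaces by De Cooman & Miranda (2012, Proposition 7).
- Lemma 2 is a case of the classical formula for natural extension from a linear space (Walley, 1991, Section 3.1).
- CKZ use a blockwise supremum to modify generators. They use a blockwise infimum for the special coherent sets induced by events, as do Kohlas, Casanova & Zaffalon (2021b). Their proof of the combination axiom also uses the linearity of the space of $S$-measurable gambles.

Our contribution is to state the membership test for all coherent sets and to build the proof on it.

## 2 Desirability

Let $\Omega$ be a non-empty set. A *gamble* is a bounded real function on $\Omega$. We write $\mathcal L=\mathcal L(\Omega)$ for the space of gambles, and $\mathcal L^+$ for the set of gambles $f\ge0$ with $f\ne0$. By a *cone* we mean a set of gambles closed under addition and under multiplication by strictly positive numbers.

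**Definition 1 (Coherent set of gambles).** A set of gambles is *coherent* if it is a cone that includes $\mathcal L^+$ and does not contain $0$. The family $\Phi=\Phi(\Omega)$ consists of the coherent sets and $\mathcal L$.

The family $\Phi$ is closed under intersections. So it is a complete lattice under inclusion, and every $X\subseteq\mathcal L$ lies in a least member $\mathcal C(X)$ of $\Phi$. Three facts are immediate.

- **C1.** $\mathcal C(\mathcal C(X)\cup Y)=\mathcal C(X\cup Y)$, since the same members of $\Phi$ include the two unions.
- **C2.** If $0\in X$, then $\mathcal C(X)=\mathcal L$.
- **C3.** Every $D\in\Phi$ is upward closed: if $f\ge g\in D$, then $f-g\in\mathcal L^+\cup\{0\}$, so $f\in D$.

## 3 Domain-Free Information Algebra

Let $I$ be any index set, and let $\Omega_i$, $i\in I$, be non-empty sets. Put $\Omega_S=\prod_{i\in S}\Omega_i$ for $S\subseteq I$, and $\Omega=\Omega_I$. Like CKZ, we assume the axiom of choice.

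Write $\omega\equiv_S\omega'$ if $\omega$ and $\omega'$ agree on $S$. The gambles that are constant on the blocks of $\equiv_S$ are called *$S$-measurable*. They form a linear space $\mathcal L_S$, which we identify with $\mathcal L(\Omega_S)$. In particular, $D\cap\mathcal L_S\in\Phi(\Omega_S)$ for every $D\in\Phi$. The two operations on $\Phi$ are:

1. Combination: $D_1\cdot D_2=\mathcal C(D_1\cup D_2)$.
2. Extraction: $\epsilon_S(D)=\mathcal C(D\cap\mathcal L_S)$.

**Definition 2 (Blockwise infimum).** For $f\in\mathcal L$ and $S\subseteq I$, let
$$f_S(\omega)=\inf\{f(\omega'):\omega'\equiv_S\omega\}.$$

The map $f\mapsto f_S$ takes values in $\mathcal L_S$. Like any infimum, it is monotone, superadditive and positively homogeneous. We have $f_S\le f$, with equality for $f\in\mathcal L_S$. Moreover,

$$(f_S)_T=f_{S\cap T}.\tag{1}$$

Indeed, a chain $\omega\equiv_T\omega'\equiv_S\omega''$ exists exactly when $\omega\equiv_{S\cap T}\omega''$: take $\omega'$ equal to $\omega$ on $T$ and to $\omega''$ elsewhere. So the two sides of (1) are infima over the same set.

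**Lemma 1.** *If $G\in\Phi(\Omega_S)$, then $\mathcal C(G)=\mathcal L^+\cup\{f\in\mathcal L:f_S\in G\}$. In particular, for every $D\in\Phi$,*

$$\epsilon_S(D)=\mathcal L^+\cup\{f\in\mathcal L:f_S\in D\}.\tag{2}$$

*Proof.* Since $G$ is an upward closed cone in $\mathcal L_S$, the set $U=\{f:f_S\in G\}$ is an upward closed cone in $\mathcal L$. Hence $\mathcal L^+\cup U$ is a cone. It contains $0$ only if $G=\mathcal L_S$, and then it equals $\mathcal L$. So it belongs to $\Phi$. It includes $G$, and it is included in $\mathcal C(G)$ by C3, because $f\ge f_S$. ∎

**Theorem 1.** *Let $D,D_1,D_2\in\Phi$ and $S,T\subseteq I$.*

1. *$(\Phi,\cdot)$ is a commutative semigroup with null $\mathbf 0=\mathcal L$ and unit $\mathbf 1=\mathcal L^+$.*
2. *Extraction satisfies*
   - **E1.** $\epsilon_S(\mathbf 0)=\mathbf 0$,
   - **E2.** $\epsilon_S(D)\cdot D=D$,
   - **E3.** $\epsilon_S(\epsilon_S(D_1)\cdot D_2)=\epsilon_S(D_1)\cdot\epsilon_S(D_2)$.
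3. $\epsilon_S(\epsilon_T(D))=\epsilon_T(\epsilon_S(D))=\epsilon_{S\cap T}(D)$.
4. $\epsilon_I(D)=D$.
5. *$\epsilon_S(\bigcap_jD_j)=\bigcap_j\epsilon_S(D_j)$ for every family $(D_j)$ in $\Phi$.*

*Proof.*

1. Combination is the join of the lattice $\Phi$, whose top is $\mathcal L$ and whose bottom is $\mathcal L^+$.

2. E1 follows from C2, and E2 from $\epsilon_S(D)\subseteq D$. For E3, put $G_i=D_i\cap\mathcal L_S$ and consider the cone $K=G_1\cup D_2\cup(G_1+D_2)$, which includes $\mathcal L^+$. Since $G_1$ lies in the linear space $\mathcal L_S$, we have $K\cap\mathcal L_S=G_1\cup G_2\cup(G_1+G_2)$. Using C1 at both ends,
$$\epsilon_S(\epsilon_S(D_1)\cdot D_2)=\mathcal C(\mathcal C(K)\cap\mathcal L_S)=\mathcal C(K\cap\mathcal L_S)=\mathcal C(G_1\cup G_2)=\epsilon_S(D_1)\cdot\epsilon_S(D_2).$$
The second equality holds because either $0\notin K$ and $\mathcal C(K)=K$, or $0\in K$ and both sides are $\mathcal L$ by C2.

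3. All three sets include $\mathcal L^+$. If $f\notin\mathcal L^+$, then $f_S\notin\mathcal L^+$, so (2) and (1) give
$$f\in\epsilon_S(\epsilon_T(D))\iff f_S\in\epsilon_T(D)\iff f_{S\cap T}\in D\iff f\in\epsilon_{S\cap T}(D).$$
The last condition is symmetric in $S$ and $T$.

4. We have $\mathcal L_I=\mathcal L$.

5. This follows from (2), since preimages preserve intersections. ∎

Items 1 to 4 are the axioms of a *domain-free information algebra*, and they constitute Theorem 1 of CKZ. Item 5 is their Theorem 2. The proof of the main theorem is now complete, and the remaining sections derive its companion results.

## 4 Algebras of Lower and Upper Previsions

**Definition 3 (Coherent lower prevision).** A map $\underline P:\mathcal L\to\mathbb R$ is a *coherent lower prevision* if it is superadditive and positively homogeneous, and $\underline P(f)\ge\inf f$ for all $f$. The family $\underline\Phi=\underline\Phi(\Omega)$ consists of these maps and the constant map $+\infty$, ordered pointwise.

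Members of $\underline\Phi$ are monotone, since $\underline P(f)\ge\underline P(g)+\inf(f-g)$. The family is closed under pointwise infima, so the following operations of CKZ are well defined.

1. Combination: $\underline P_1\cdot\underline P_2$ is the least member of $\underline\Phi$ that dominates $\underline P_1$ and $\underline P_2$.
2. Extraction: $\underline e_S(\underline P)$ is the least member of $\underline\Phi$ that dominates $\underline P$ on $\mathcal L_S$.

**Lemma 2.** *If $\underline Q\in\underline\Phi(\Omega_S)$, then $f\mapsto\underline Q(f_S)$ is the least member of $\underline\Phi$ that dominates $\underline Q$ on $\mathcal L_S$. In particular, for every $\underline P\in\underline\Phi$,*

$$\underline e_S(\underline P)(f)=\underline P(f_S).\tag{3}$$

*Proof.* The map belongs to $\underline\Phi$ because $\underline Q$ is monotone and $f\mapsto f_S$ is superadditive and positively homogeneous, with $\inf f_S=\inf f$. If $\underline R\in\underline\Phi$ dominates $\underline Q$ on $\mathcal L_S$, then $\underline R(f)\ge\underline R(f_S)\ge\underline Q(f_S)$. ∎

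A coherent set $D$ is *strictly desirable* if for each $f\in D\setminus\mathcal L^+$ there is $\delta>0$ with $f-\delta\in D$. Let $\Phi^+$ consist of these sets and $\mathcal L$. Consider the order-preserving maps

$$\sigma(D)(f)=\sup\{\mu\in\mathbb R:f-\mu\in D\},\qquad\tau(\underline P)=\mathcal L^+\cup\{f:\underline P(f)>0\}.$$

Like CKZ, we use the standard correspondence between the two models (Walley, 1991, Section 3.8.1): $\sigma$ maps $\Phi$ into $\underline\Phi$, and its restriction to $\Phi^+$ is a bijection onto $\underline\Phi$ with inverse $\tau$. Here the adjoined elements $\mathcal L$ and $+\infty$ correspond to each other.

**Theorem 2.** *$\Phi^+$ is a subalgebra of $\Phi$, and $\tau:\underline\Phi\to\Phi^+$ is an isomorphism. Hence $\underline\Phi$ is a domain-free information algebra.*

*Proof.* By (3) and (2),
$$\tau(\underline e_S(\underline P))=\mathcal L^+\cup\{f:\underline P(f_S)>0\}=\epsilon_S(\tau(\underline P)).$$
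So $\Phi^+$ is closed under extraction, and $\tau$ preserves extraction.

Let $D_1,D_2\in\Phi^+$ with $D_1\cdot D_2\neq\mathcal L$. The cone $D_1\cup D_2\cup(D_1+D_2)$ then omits $0$, so it equals $D_1\cdot D_2$. A member $f\notin\mathcal L^+$ of this cone is a sum of one or two terms from $D_1\cup D_2$, and some term lies outside $\mathcal L^+$. That term stays in its set $D_i$ when lowered by a small $\delta>0$, so $f-\delta\in D_1\cdot D_2$.

Thus $\Phi^+$ is closed under combination, which is therefore also the join of $\Phi^+$. Being an order isomorphism, $\tau$ preserves joins, top and bottom. Finally, the axioms are identities, so they pass from $\Phi$ to $\Phi^+$ and to $\underline\Phi$. ∎

The conjugacy $\overline P(f)=-\underline P(-f)$ transports this structure to coherent upper previsions.

## 5 Labeled Information Algebras

From now on $A$ stands for either $\Phi$ or $\underline\Phi$, and $A(\Omega_S)$ for the corresponding family on $\Omega_S$. In both cases we write $\le$ for the order and $\epsilon_S$ for extraction. The *marginal* $\phi|S\in A(\Omega_S)$ of $\phi$ is its intersection with $\mathcal L_S$ in the first case, and its restriction to $\mathcal L_S$ in the second. The definition of extraction says that

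$$\epsilon_S(\phi)\le\chi\iff\phi|S\le\chi|S\qquad(\phi,\chi\in A).\tag{4}$$

Taking $\chi=\phi$ and $\chi=\epsilon_S(\phi)$ gives $\epsilon_S(\phi)|S=\phi|S$. By Lemmas 1 and 2, every member of $A(\Omega_S)$ is the marginal of a member of $A$.

Call $S$ a *support* of $\phi$ if $\epsilon_S(\phi)=\phi$. CKZ consider two labeled structures. In both, the label $d$ of a pair is its second component.

- $\Psi$ consists of the pairs $(\phi,S)$ where $S$ is a support of $\phi\in A$. Combination is $(\phi,S)\cdot(\psi,T)=(\phi\cdot\psi,S\cup T)$. Projection to $U\subseteq S$ is $\pi_U(\phi,S)=(\epsilon_U(\phi),U)$.
- $\tilde\Psi$ consists of the pairs $(\xi,S)$ with $\xi\in A(\Omega_S)$. Combination is $(\xi,S)\cdot(\eta,T)=(\zeta,S\cup T)$, where $\zeta$ is the join of the natural extensions of $\xi$ and $\eta$. In other words, $\zeta$ is the least member of $A(\Omega_{S\cup T})$ with $\xi\le\zeta|S$ and $\eta\le\zeta|T$. Projection is $\pi_U(\xi,S)=(\xi|U,U)$.

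**Theorem 3.**

1. *$\Psi$ is a labeled information algebra. That is, it is a commutative semigroup, and the following hold whenever $d(x)=S$, $d(y)=T$ and $V\subseteq U\subseteq S$.*
   - *Labeling: $d(x\cdot y)=S\cup T$ and $d(\pi_Ux)=U$.*
   - *Null: $(\mathbf 0,S)\cdot x=(\mathbf 0,S)$, and $\pi_Ux=(\mathbf 0,U)$ if and only if $x=(\mathbf 0,S)$.*
   - *Unit: $(\mathbf 1,S)\cdot x=x$, $\pi_U(\mathbf 1,S)=(\mathbf 1,U)$ and $(\mathbf 1,S)\cdot(\mathbf 1,T)=(\mathbf 1,S\cup T)$.*
   - *Transitivity: $\pi_V\pi_Ux=\pi_Vx$.*
   - *Combination: $\pi_S(x\cdot y)=x\cdot\pi_{S\cap T}y$.*
   - *Idempotency and identity: $x\cdot\pi_Ux=x$ and $\pi_Sx=x$.*
2. *The map $h(\phi,S)=(\phi|S,S)$ is an isomorphism from $\Psi$ onto $\tilde\Psi$.*

*Proof.*

1. This is the standard labeling construction (Kohlas, 2003), and it uses only the domain-free axioms. The law $\epsilon_S\epsilon_T=\epsilon_{S\cap T}$ gives transitivity. It also shows that $U$ supports $\epsilon_U(\phi)$ and that supersets of supports are supports. By E3, a common support of two elements supports their combination. So the operations are well defined.

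   If $S$ supports $\phi$ and $T$ supports $\psi$, then E3 gives
$$\epsilon_S(\phi\cdot\psi)=\phi\cdot\epsilon_S(\epsilon_T(\psi))=\phi\cdot\epsilon_{S\cap T}(\psi),$$
   which is the combination law. The other laws are immediate from the definitions, E1 and E2.

2. If $S$ supports $\phi$, then (4) says that $\phi\le\chi$ if and only if $\phi|S\le\chi|S$. Hence $h$ is injective. It is surjective because each member of $A(\Omega_S)$ has the form $\phi|S=\epsilon_S(\phi)|S$. It clearly preserves labels, nulls and units. It preserves projection because $\epsilon_U(\phi)|U=\phi|U=(\phi|S)|U$.

   Now let $S$ support $\phi$, let $T$ support $\psi$, and put $W=S\cup T$. For every $\chi\in A$,
$$\phi|S\le\chi|S\ \text{ and }\ \psi|T\le\chi|T\iff\phi\cdot\psi\le\chi\iff(\phi\cdot\psi)|W\le\chi|W.$$
   Since $\chi|W$ ranges over all of $A(\Omega_W)$, the marginal $(\phi\cdot\psi)|W$ is the least member required in the definition of combination in $\tilde\Psi$. ∎

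## 6 Atoms and Set Algebras

An *atom* is a maximal element of $A\setminus\{\mathbf 0\}$. Let $At(A)$ be the set of atoms, and $At(\phi)$ the set of atoms above $\phi$. The next lemma is classical (De Cooman & Quaeghebeur, 2012; Walley, 1991, Theorem 3.3.3). For completeness we include the usual arguments; compare De Cooman & Miranda (2012, Section 2).

**Lemma 3.**

1. *$A$ is atomistic: if $\phi\ne\mathbf 0$, then $At(\phi)\neq\emptyset$ and $\phi=\inf At(\phi)$.*
2. *If $\alpha,\beta$ are atoms and $\alpha|S\le\beta|S$, then $\alpha|S=\beta|S$.*

*Proof for $\Phi$.* By Zorn's lemma, every coherent set lies in an atom. If $D$ is coherent and $f\notin D\cup\{0\}$, then the cone generated by $D$ and $-f$ omits $0$. It is therefore coherent, and an atom above it omits $f$. This proves item 1. It also shows that every atom contains $f$ or $-f$ for each $f\ne0$. Since no atom contains both, item 2 follows.

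*Proof for $\underline\Phi$.* Every coherent $\underline Q$ satisfies $\underline Q(f)+\underline Q(-f)\le\underline Q(0)=0$. It is called *linear* if equality always holds. If $P$ is linear and $P\le\underline Q$ on $\mathcal L_S$, then the two agree there, since
$$\underline Q(f)\le-\underline Q(-f)\le-P(-f)=P(f)\qquad(f\in\mathcal L_S).$$
So linear previsions satisfy item 2, and the case $S=I$ shows that they are atoms.

If $M$ is an atom of $\Phi$, then $\sigma(M)$ is linear. Indeed, $\mu>\sigma(M)(f)$ implies $f-\mu\notin M\cup\{0\}$, so $\mu-f\in M$ and $\sigma(M)(-f)\ge-\mu$.

Let $\underline P$ be coherent and $\mu>\underline P(f)$. Then $f-\mu\notin\tau(\underline P)$, so some atom $M\supseteq\tau(\underline P)$ omits $f-\mu$. This gives $\sigma(M)\ge\underline P$ and $\sigma(M)(f)\le\mu$. Hence $\underline P$ is the infimum of the linear previsions above it. In particular every atom is linear, and both items follow. ∎

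The infimum of any non-empty set of atoms exists in $A$ and is not $\mathbf 0$. So $A$ is also *completely atomistic* in the sense of CKZ.

For atoms, write $\alpha\sim_S\beta$ if $\alpha|S=\beta|S$. By (4), this is equivalent to $\epsilon_S(\alpha)=\epsilon_S(\beta)$. The *saturation* $s_S(X)$ of $X\subseteq At(A)$ is the union of the $\sim_S$-classes that meet $X$. The proof of (5) below follows CKZ and the general theory of Kohlas & Schmid (2020); the shortcut is in the last step of the theorem.

**Theorem 4.** *The subsets of $At(A)$, with intersection as combination and the maps $s_S$ as extractions, form a domain-free information algebra. The map $\phi\mapsto At(\phi)$ embeds $A$ into it.*

*Proof.* The map is injective by Lemma 3. It sends $\mathbf 0$ to $\emptyset$, $\mathbf 1$ to $At(A)$, and joins to intersections. We show that

$$At(\epsilon_S(\phi))=s_S(At(\phi)).\tag{5}$$

If $\alpha\sim_S\beta\ge\phi$, then $\epsilon_S(\phi)\le\alpha$ by (4). Conversely, let $\alpha$ be an atom above $\epsilon_S(\phi)$. By E3,
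$$\epsilon_S(\epsilon_S(\alpha)\cdot\phi)=\epsilon_S(\alpha)\cdot\epsilon_S(\phi)\le\alpha.$$
So $\epsilon_S(\alpha)\cdot\phi\ne\mathbf 0$ by E1, and some atom $\beta$ lies above it. Then $\beta\in At(\phi)$ and $\alpha|S\le\beta|S$, so $\alpha\sim_S\beta$ by Lemma 3.

It remains to check the axioms for subsets. The semigroup laws, E1, E2 and $s_I=\mathrm{id}$ are clear. E3 holds because $s_S(s_S(X)\cap Y)$ and $s_S(X)\cap s_S(Y)$ are each the union of the classes meeting both $X$ and $Y$. Finally, $At(\alpha)=\{\alpha\}$ for an atom $\alpha$, so (5) gives
$$s_S(s_T(\{\alpha\}))=At(\epsilon_S(\epsilon_T(\alpha)))=At(\epsilon_{S\cap T}(\alpha))=s_{S\cap T}(\{\alpha\}).$$
Saturations preserve unions, so $s_Ss_T=s_{S\cap T}$. ∎

For the labeled view, call a set $R$ of atoms of $A(\Omega_S)$ a *relation* with label $S$. Its projection to $U\subseteq S$ is $\{\gamma|U:\gamma\in R\}$. Its *natural join* with a relation $R'$ of label $T$ is the set of atoms $\gamma$ of $A(\Omega_{S\cup T})$ with $\gamma|S\in R$ and $\gamma|T\in R'$.

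**Corollary 1.** *Each $A(\Omega_S)$ is completely atomistic. The relations form a labeled information algebra, and sending $(\xi,S)$ to the set of atoms of $A(\Omega_S)$ above $\xi$ embeds $\tilde\Psi$ into it.*

*Proof.* The first claim is Lemma 3 and the remark after it, applied to $\Omega_S$.

Every non-null member of $A(\Omega_S)$ is a marginal, so it lies below $\beta|S$ for some $\beta\in At(A)$. These marginals $\beta|S$ are non-null, and distinct ones are incomparable by Lemma 3. They are therefore exactly the atoms of $A(\Omega_S)$.

Consequently $R\mapsto\{\beta\in At(A):\beta|S\in R\}$ is a bijection from the relations with label $S$ onto the subsets of $At(A)$ with support $S$. It turns natural join into intersection and projection into saturation. So the relations form the labeled algebra obtained from the set algebra by the construction of Theorem 3(1).

If $S$ supports $\phi$, then by (4) this bijection sends the set of atoms above $\phi|S$ to $At(\phi)$. The embedding now follows from Theorems 3(2) and 4. ∎

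## 7 Outlook

The product structure enters the proof of Theorem 1 only through (1). For an arbitrary partition of a possibility space, the blockwise infimum gives Lemma 1, the laws E1 to E3 and the intersection law with the same proofs. Identity (1), and with it the composition law, holds for any two commuting equivalence relations, with their relational product in place of $\equiv_{S\cap T}$. This covers the corresponding statements of Kohlas, Casanova & Zaffalon (2021a).

We have not considered conditioning. It would be useful to know whether conditional models admit a similarly explicit membership test.
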